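# Memory and Secrecy in Learning by Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory an automaton with $m$ strategies needs in order to stop playing dominated strategies against a non-predictive opponent. The answer depends on whether the opponent can tell what state the automaton is in.

If the state is hidden, then $O(\log m)$ bits and polynomial time suffice for any inverse polynomial margin of domination and tolerance. Synchronous groups of such automata, with small enough parameters, converge to the serially undominated set.

If the state is visible, then in one $m\times m$ game with random win-or-lose payoffs and $m$ large, every automaton with at most $e^{c\sqrt m}$ states can be made to play dominated strategies with expected long-run frequency 99%. For visible automata that must converge accurately and with high confidence, we also find the tradeoff between memory and speed. With a fixed margin $\Delta$ and $m^{1-\kappa}$ bits, the best convergence time is $m^{\kappa/\Delta+O(1)}$.

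## 1 Introduction

This paper joins the oldest question about learning automata, how little memory is enough for sensible behavior, to the standard of rationality that Friedman and Shenker [7] set for automata in games. By that standard, a learner who starts with no knowledge of the payoffs must come to avoid dominated strategies whatever her opponents do, provided that they cannot foresee her current move. We obtain (1) a rational automaton with logarithmic memory, which hides part of its state, (2) a proof that, when payoffs are random, every rational automaton with a visible state needs exponentially more memory, and (3) nearly matching bounds on how fast visible automata can converge with high confidence.

The responsive automaton of [7] keeps a probability for each of its $m$ strategies. In decentralized control a strategy may be a route or a schedule, so $m$ can be far too large for this. In a fixed random environment the table is unnecessary, since one can remember a champion and test challengers one at a time. In a game, however, the payoffs move between tests. The winner of a sequence of duels may be dominated by a strategy that lost an earlier one.

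Friedman and Shenker expect their results to carry over to many other automata, and to games with random payoffs. We show where this stops. Many classical schemes have a state that an opponent can work out, because it is the vector of probabilities or because the transitions are deterministic. No such scheme with $o(\sqrt m)$ bits avoids strategies dominated by a margin of $1/(2m)$ in all games with random payoffs, however slowly it learns (Theorem 4). Yet $O(\log m)$ bits suffice for an automaton that conceals which strategy it is testing (Theorem 1).

Thus a rational learner in such games needs either a large memory or a secret. This distinction does not arise in a fixed environment, where nobody is watching.

## 2 Memory Limited Learning

Learning with finite memory in a fixed random environment goes back to Robbins [17], Tsetlin [19], and Cover and Hellman [5]. For changing environments, the closest work concerns the memory needed for low regret [18, 14, 13, 21]. Peng and Rubinstein [13] show that polylogarithmic memory suffices against an oblivious opponent, and that roughly $\sqrt m$ bits are necessary and sufficient against one who sees past plays. Their lower bound does not apply to our problem. Against the same opponent, Theorem 1 shows that avoiding dominated strategies is exponentially cheaper than having low regret. Opponents who see an algorithm's state have been studied for data streams, where they are called white-box adversaries [1].

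The link between learning and serial domination is due to Milgrom and Roberts [10]. Later work bounds the number of plays needed [22, 20] and identifies further classes of rules that avoid dominated strategies [11]. Hofbauer and Sandholm [8] show that dominated strategies survive under many evolutionary dynamics. Their obstruction lies in the form of the rule, whereas ours depends only on its size.

Consider one player, with strategies $1,\dots,m$, where $m\ge2$. We call a joint strategy $e$ of the other players a *column*, and write $\Gamma(i,e)\in[0,1]$ for her payoff. Payoffs are *exact* if she receives $\Gamma(i,e)$. They are *noisy* if she receives a random number in $[0,1]$ with this conditional mean, and *binary* if that number is always 0 or 1. Exact and binary payoffs are both special cases of noisy ones.

**Definition 1** *An automaton has a finite set of $N$ states. In state $\sigma$ it draws a strategy from a probability vector $p(\sigma)$. It then draws its next state from a distribution that depends on $\sigma$, the strategy, and the payoff received. Its memory is $\log_2N$ bits.*

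All these probabilities may be arbitrary real numbers, and any clock is counted as part of the state. Rounds are numbered from 0. We write $\sigma^t$ for the state in round $t$, and $p^t=p(\sigma^t)$.

**Definition 2** *A non-predictive environment with support $S$ chooses a column from $S$ in each round. It may use all past strategies and payoffs, and the past and current probability vectors, but not the current strategy. An informed environment may also use the past and current states, though still not the current strategy.*

An automaton is *transparent* if its state can be deduced from what a non-predictive environment sees. This holds if its transitions are deterministic, or if different states have different probability vectors. Tsetlin's automata are transparent, and so is any finite precision version of the automaton of [7]. For a transparent automaton the two kinds of environment coincide.

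Strategy $j$ is *$\Delta$-dominated* on $S$ if there is a strategy $i$ with
$$\Gamma(i,e)\ge\Gamma(j,e)+\Delta\qquad\text{for all }e\in S.$$
Let $D$ be the set of these strategies and let $p^t_D=\sum_{j\in D}p^t_j$. We use a fixed-time counterpart of the $\alpha$-convergence of [7].

**Definition 3** *An automaton collapses in time $T$ against a class of environments, with margin $\Delta$, tolerance $\alpha$ and error $\delta$, if*
$$P[p_D^t>\alpha]\le\delta\qquad\text{for all }t\ge T$$
*for every game, support, environment in the class, and initial state.*

Since the initial state is arbitrary, such an automaton is responsive: it recovers after any change of the game. If $T$ is polynomial in $\log(1/\delta)$, then a rapid collapse is followed by an exponentially long stay, as in [7].

Throughout, $0<\Delta\le1$ and $0<\alpha,\delta\le1/4$. We put
$$\ell=\log\frac{m}{\alpha\Delta}+\log\log\frac1\delta .$$

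## 3 Secretive Learning Automata

Our automaton has a *favorite* strategy. It plays the favorite with probability $1-\alpha$ and a uniformly random strategy otherwise. So, as in [7], every probability has a floor, here $\gamma=\alpha/m$.

After playing $i$ and receiving $y$, the automaton declares a *hit* for $i$ with probability $\gamma y/p_i^t$. Time is divided into *blocks* of $b$ rounds. The *score* $Y_i$ of strategy $i$ in a block is its number of hits divided by $\gamma b$. All $m$ scores are well defined, but the automaton counts only two of them.

Blocks are grouped into *trials* of $m^2$ blocks, and trials into *epochs* of $R$ trials. The rule is as follows.

- At the start of a trial, draw a *candidate* $j$ uniformly at random, and set the *challenger* $i$ to 1.
- In each block, count $Y_j$ and $Y_i$. If $Y_j\ge Y_i$, move on to the next challenger. A candidate that gets past all $m$ challengers is *certified*.
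- At the end of the epoch, the last candidate certified during it, if there is one, becomes the favorite.

A dominated candidate cannot get past its dominator, except through sampling error. An opponent who knew the candidate could often hold up an undominated one as well. But play during an epoch reveals nothing about the candidates, and in every trial some strategy has the top score at least $m$ times.

**Theorem 1** *For suitable $b$ and $R$, this automaton has $O(\ell)$ bits. It collapses against non-predictive environments with noisy payoffs in time $O(m^4\alpha^{-1}\Delta^{-2}\log^2(m/\delta))$.*

At least $\log_2m$ bits are needed, since any one strategy might dominate all the others. The memory is therefore optimal up to a constant factor whenever $1/\alpha$, $1/\Delta$ and $\log(1/\delta)$ are polynomial in $m$.

The proof also covers the other two environments of [7]. In a fixed random environment, $D$ may be taken to be the strategies whose mean payoff is at least $\Delta$ below the best. Against an opponent who sees the current strategy but not the state, $D$ may be taken to be the strategies that are set-dominated with margin $\Delta$. These are the $j$ with $\max_{e\in S}\Gamma(j,e)+\Delta\le\min_{e\in S}\Gamma(i,e)$ for some $i$.

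Domination by mixed strategies is harder to detect, because there are too many challengers to list. It can still be handled by letting a panel of small learners search for a challenger.

**Theorem 2** *Enlarge $D$ to contain every strategy that is $\Delta$-dominated on $S$ by a mixed strategy. There is an automaton with $\Delta^{-2}\log(1/\delta)\,\ell^{O(1)}$ bits that collapses against non-predictive environments with noisy payoffs, in time polynomial in $m$, $1/\alpha$, $1/\Delta$ and $\log(1/\delta)$.*

The proof combines the oblivious algorithm of [13] with boosting by majority [6], in its online form [4].

## 4 Multiple Learning Automata

Now let $n$ secretive automata play a finite game, with payoffs in $[0,1]$, in synchronous rounds. Player $a$ has her own parameters $\alpha_a,\Delta_a,\delta_a$, her own epoch length $W_a$, and an arbitrary initial state. In particular, the epochs need not be aligned. Let $W=\max_aW_a$.

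Let $S_a^0$ contain all of $a$'s strategies, and let $S_a^k$ contain those that are not strictly dominated on $S_{-a}^{k-1}$. After some number $\nu$ of steps this sequence reaches the serially undominated set $S^\nu$. As the game is finite, there is a $\Delta_0\in(0,1]$ such that every strategy outside $S_a^k$ is $\Delta_0$-dominated on $S_{-a}^{k-1}$, for all $a$ and $k$.

**Theorem 3** *Suppose that every player uses the automaton of Theorem 1, with $\Delta_a\le\Delta_0/2$ and $\sum_a\alpha_a\le\Delta_0/4$. Then at any time $t\ge2\nu W$, all the favorites are serially undominated with probability at least*
$$1-2\nu\sum_a\delta_aW/W_a .$$
*The same holds for the automata of Theorem 2, with domination by mixed strategies throughout.*

In the second case $S^\nu$ is the set of rationalizable strategies [12], with correlated beliefs allowed. For fixed margin, tolerance and error, players can therefore learn to play rationalizably with memory polylogarithmic in their number of strategies.

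## 5 Transparent Learning Automata

We now turn to informed environments. The lower bounds of this section hold for all automata. For transparent automata they therefore hold against ordinary non-predictive environments.

### 5.1 Unlimited Time

In a fixed environment, an automaton can compensate for a small memory by using very small transition probabilities [5]. The next theorem shows that this does not help enough in a game.

**Theorem 4** *Let $0<\lambda<1$, $\Delta\le1/4$ and $d=\min(m,\lfloor1/(2\Delta)\rfloor)$. There is a game with binary payoffs, depending only on $m$ and $d$, with the following property. For every automaton with*
$$N\le\frac{\exp(\lambda^{3/2}\sqrt d/30)}{6(d+1)}$$
*states, and every initial state, there are a support $S$ and an informed environment with that support such that*
$$\lim_{T\to\infty}\frac1T\sum_{t<T}E[p_D^t]\ge1-\lambda .$$
*The environment's column is a fixed function of the automaton's current state.*

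The game is cyclic. Strategy $j+1$ is slightly better than strategy $j$ in every column except column $j$. Thus $j$ is undominated exactly when column $j$ is in the support. The automaton may know all of this, and needs only to name one column in the support. Roughly, the opponent stays away from the columns about which the automaton is collecting evidence, and uses the others to cancel any indirect evidence. The work lies in making this precise for an arbitrary automaton, with no error that can accumulate over infinite time.

Taking $\Delta=1/(2m)$ gives the separation announced in the introduction. A visible state requires $\Omega(\sqrt m)$ bits, while a hidden one requires $O(\log m)$.

Randomness in the payoffs is essential to Theorem 4.

**Theorem 5** *For every $\lambda\in(0,1)$ there is an automaton with $m+1$ states such that, with exact payoffs, $\limsup_T\frac1T\sum_{t<T}E[p_D^t]\le\lambda$ against every informed environment.*

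This automaton works on a time scale of order $(m/\lambda)^{1/\Delta}$ or more. We next show that such slowness is unavoidable for small automata that converge with high confidence.

### 5.2 Limited Time

**Theorem 6** *Suppose that an automaton with $N$ states collapses in time $T\ge1$ against informed environments with exact payoffs, with tolerance $\alpha<1/m$ and error $\delta\le1/(4m^4T)$. Then for every integer $H$ with $1\le H\le1/\Delta-3$,*
$$T\ge\left\lfloor\frac{m}{10H\log_2(4NT)}\right\rfloor^H .$$

**Theorem 7** *For every integer $g$ with $1\le g\le m$, there is an automaton with $O(g\ell/\Delta)$ bits that collapses against informed environments with noisy payoffs in time*
$$O\!\left(\lceil m/g\rceil^{1/\Delta+2}\,m\,\alpha^{-1}\Delta^{-5}\log(m/\delta)\right).$$
*There is also one with $O(m\ell)$ bits that collapses in time $O(m\alpha^{-1}\Delta^{-2}\log(m/\delta))$.*

We draw two consequences. First, fix $\Delta\le1/4$ and $0<\kappa<1$, and let $\alpha=1/(2m)$ and $\delta=m^{-\ln m}$. For large $m$, the least collapse time $T$ that is possible against informed environments with $m^{1-\kappa}$ bits satisfies
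$$m^{\kappa/\Delta-4}\le T\le m^{\kappa/\Delta+4}.$$
For the lower bound take $H=\lfloor1/\Delta\rfloor-3$, noting that the condition on $\delta$ holds for any polynomial $T$. For the upper bound take $g=\lfloor m^{1-\kappa}/\ln^2m\rfloor$.

Second, consider any family of automata whose collapse time against informed environments is polynomial in $m$, $1/\alpha$, $1/\Delta$ and $\log(1/\delta)$. Set $\Delta=\alpha=1/(2m)$ and $\delta=2^{-m}$. Theorem 6 with $H=\lfloor\log_2T\rfloor+1$ shows that the family needs $\Omega(m/\log m)$ bits. So a fast transparent learner cannot save more than logarithmic factors over keeping one number for each strategy. With the same parameters, the secretive automaton uses $O(\log m)$ bits.

## 6 Conclusions

Avoiding dominated strategies takes only logarithmic memory if the learner can conceal what it is testing, and synchronous groups of such learners reach the serially undominated set. Without concealment, and with random payoffs and small margins, the memory must grow as a power of the number of strategies. For the design of small decentralized controllers, this means that randomizing the moves is not enough. The choice of what to remember must also be random and private.

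Two questions remain. With unlimited time and constant accuracy, Theorems 4 and 7 place the memory needed against informed environments between $\Omega(\sqrt d)$ and $O(d\ell)$ bits, and we have not closed this gap. We have also treated groups of automata only under synchronous play.

## A Appendix

Two lemmas come first. The first serves the constructions, and the second is the core of Theorem 4.

### A.1 Lemma 1

Let $r_i^t$ be the expected payoff from playing $i$ in round $t$, given the whole past, including all states. Against a non-predictive or informed environment, the vector $r^t$ is an average of the vectors $\Gamma(\cdot,e)$ with $e\in S$. Let $\bar r_i$ be the average of $r_i^t$ over a block. The block is *$\eta$-accurate* if $|Y_i-\bar r_i|<\eta$ for all $i$.

**Lemma 1** *In any environment, and for $0<\eta\le1$, a block fails to be $\eta$-accurate with probability at most $2m\exp(-\eta^2\gamma b/4)$.*

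Proof: Let $\xi^t$ indicate a hit for $i$ in round $t$. Its conditional mean is $\gamma r_i^t\le\gamma$. For $|\theta|\le1$,
$$E[\exp(\theta(\xi^t-\gamma r_i^t))\mid\text{past}]\le\exp(\gamma r_i^t(e^\theta-1-\theta))\le\exp(\gamma\theta^2).$$
Multiply over the block, apply Markov's inequality with $\theta=\pm\eta/2$, and sum over $i$. $\Box$

### A.2 Lemma 2

For $v\in\mathbb R_+^d$, write $|v|$ for the sum of its coordinates and $v(B)$ for their sum over a set $B$. Let $X=\{v\in\mathbb R^d_+:|v|\le1\}$. For $B\subseteq\{1,\dots,d\}$ put $x_B=\mathbf 1_B-\lambda\mathbf 1$.

Given $u=(u^1,\dots,u^d)\in X^d$, we say that $c\in X$ *covers* $B$ if
$$\langle u^e,x_B\rangle\le\langle c,x_B\rangle\qquad\text{for some }e\in B.$$
A *random set* contains each element independently with probability $\rho=\lambda/12$. Let $\varepsilon=3\exp(-\lambda^{3/2}\sqrt d/30)$.

**Lemma 2** *Suppose that $u^e\le3u^{e'}$ coordinatewise for all $e,e'$. Then some $c\in X$ covers a random set with probability at least $1-\varepsilon$.*

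We use the centerpoint theorem [15]. It says that for any $d$ points of $\mathbb R^K$, counted with multiplicity, there is a point $z$ in their convex hull such that every closed halfspace containing $z$ contains at least $d/(K+1)$ of them. The idea of discarding a widely spread part, at the cost of a few exceptional sets $B$, comes from Razborov's method of approximations [16].

Proof: Let $K=\lfloor\sqrt{\lambda d/24}\rfloor-1$. If $K<1$ then $\varepsilon>1$, so assume $K\ge1$.

Let $\bar u$ be the coordinatewise minimum of the $u^e$, so that $\bar u\le u^e\le3\bar u$. Let $J$ index the $K$ largest coordinates of $\bar u$, and let $\theta$ be the smallest of these $K$ values. Let $z$ be a centerpoint of the restrictions $u_J^e$. Define
$$c_j=z_j-\theta\quad(j\in J),\qquad c_j=0\quad(j\notin J).$$
Since $z$ lies in the convex hull of the $u^e_J$, we have $z_j\ge\theta$ and $|z|\le1$. Thus $c\in X$.

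For $A\subseteq J$ let
$$E_A=\{e:\langle u_J^e-z,\mathbf 1_A-\lambda\mathbf 1_J\rangle\le0\}.$$
Each $E_A$ has at least $d/(K+1)$ elements. Since $\rho d/(K+1)\ge2(K+1)$, a random set misses some $E_A$ with probability at most $2^K\exp(-2K)\le\exp(-K)$.

Next let $v_j=\min(\bar u_j,\theta)$, so that $|v|\ge K\theta$. If $\theta>0$, then $e^s-1\le2s$ on $[0,1]$ gives $E[\exp(v(B)/\theta)]\le\exp(2\rho|v|/\theta)$. Hence
$$P[3v(B)>\lambda|v|]\le\exp(-\lambda|v|/(6\theta))\le\exp(-\lambda K/6).$$
If $\theta=0$, then $v=0$ and this event is impossible.

Suppose that $B$ meets every $E_A$ and that $3v(B)\le\lambda|v|$. Pick $e\in B\cap E_{B\cap J}$. Let $w$ equal $\theta$ on $J$ and $u^e$ off $J$, so that $v\le w\le3v$. Then
$$\langle u^e-c,x_B\rangle=\langle u_J^e-z,\mathbf 1_{B\cap J}-\lambda\mathbf 1_J\rangle+w(B)-\lambda|w|\le3v(B)-\lambda|v|\le0,$$
so $c$ covers $B$. The total failure probability is at most $2\exp(-\lambda K/6)$. This is at most $\varepsilon$ because $K\ge\sqrt{\lambda d/24}-2$. $\Box$

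### A.3 Proof of Theorem 1

Take
$$R=\lceil m\ln(2/\delta)\rceil,\qquad b=\lceil16m\alpha^{-1}\Delta^{-2}\ln(4m^3R/\delta)\rceil .$$
An epoch has $W=Rm^2b$ rounds. The state consists of the favorite, the candidate, the challenger, the last certified candidate, two hit counters, and a clock modulo $W$. This takes $O(\ell)$ bits.

Call an epoch *successful* if the favorite $f$ at its end has the following property: for every strategy $i$, there is a round $t$ of the epoch with $r_f^t>r_i^t-\Delta$.

**Claim 1** *If the environment does not see the state, then each epoch that begins after time 0 is successful with probability at least $1-\delta$.*

Proof: Call the strategies, payoffs and hits of the epoch its *record*. The record determines all the scores. During the epoch, the probability vector and the rule for hits depend only on the favorite, which is fixed. Hence the candidates are independent of the record.

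Condition on the record. In each trial, some strategy has a maximal score in at least $m$ of the $m^2$ blocks. If it is the candidate, it gets past a challenger in each such block until it is certified. So the probability that no candidate is certified is at most $(1-1/m)^R\le\delta/2$.

By Lemma 1, all $Rm^2$ blocks are $\Delta/2$-accurate with probability at least $1-\delta/2$. For each $i$, a certified $f$ has $Y_f\ge Y_i$ in some block. Accuracy then gives $\bar r_f>\bar r_i-\Delta$, so the same inequality holds in some round of that block. $\diamond$

For $t\ge2W$, the current favorite dates from the end of an epoch that began after time 0. If $f\in D$, then some fixed $i$ has $r_i^s\ge r_f^s+\Delta$ in every round $s$. This is also true for the two other choices of $D$ mentioned after the theorem. So a successful epoch gives $f\notin D$, and then $p_D^t\le\alpha$. $\Box$

### A.4 Proof of Theorem 2

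We use the following result of Peng and Rubinstein [13]. Suppose that reward vectors in $[0,1]^m$ are fixed in advance for $M$ days, and that each is revealed after a strategy has been named for that day. There is a randomized algorithm with $\mathrm{polylog}(mM)$ bits whose regret against the best fixed strategy is $\sqrt{mM}\,\mathrm{polylog}(mM)$, with probability $1-1/\mathrm{poly}(M)$. We need only the consequence that its expected regret $\mathcal R(M)$ is at most $CmM^{1-c}$, for absolute constants $C,c>0$. We call a copy of this algorithm a *critic*.

The automaton is that of Theorem 1, with a new test for the candidate $j$. A trial now has $M$ blocks. Let $L=\lceil32\Delta^{-2}\ln(32m)\rceil$. For independent signs $\zeta_h=\pm1$ with mean $\Delta/4$, put
$$\Phi_h(z)=P[z+\zeta_{h+1}+\dots+\zeta_L\le0],\qquad w_h(z)=\tfrac12\big(\Phi_h(z-1)-\Phi_h(z+1)\big).$$
Then $0\le w_h\le1$, and for $s=\pm1$,
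$$\Phi_h(z+s)=\Phi_{h-1}(z)-w_h(z)(s-\Delta/4).\tag{1}$$

A *panel* consists of $L$ critics, started afresh in each trial. In each block it acts as follows.

- Critic $h$ names a strategy $i_h$, whose score is counted. One uniformly random round of the block is also chosen for this critic, and the strategy hit in that round, if any, is noted.
- At the end of the block, independent signs $s_h=\pm1$ are drawn with means $(Y_{i_h}-Y_j)/2$, truncated to $[-1,1]$. Let $z_h=s_1+\dots+s_h$ and $z_0=0$. The candidate *wins* the block if $z_L\le0$.
- With probability $w_h(z_{h-1})$, critic $h$ is given reward 1 for its noted strategy. All its other rewards are 0.

The panel passes $j$ if $j$ wins at least $M/(4m)$ blocks. The automaton runs $k$ independent panels, and certifies $j$ if they all pass it.

Take $R=\lceil2m\ln(3/\delta)\rceil$ and $k=\lceil\log_4(3R/\delta)\rceil$. Take $M$ polynomially large, so that $M\ge16m\ln(2k)$ and $\mathcal R(M)\le\gamma M/(16mL)$. Finally, use Lemma 1 to choose $b$ so that all the blocks of an epoch are $\Delta/4$-accurate with probability at least $1-\delta/3$. The epoch length is polynomial. Each of the $kL$ critics takes $\ell^{O(1)}$ bits, including its counters, which gives the stated memory.

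As before, the record is independent of the candidates and of the panels' random choices. Condition on a record in which all scores are at most 2, so that no truncation occurs. Call $j$ *beaten* in a trial if some mixed strategy $y$ has $\langle y,Y\rangle\ge Y_j+\Delta/2$ in every block of that trial.

**Claim 2** *A panel passes a beaten candidate with probability at most $1/4$.*

Proof: The rewards of critic $h$ depend on the record, on the earlier critics, and on auxiliary random choices. They do not depend on the strategies that critic $h$ names, so its regret bound applies. In each block, the conditional mean of its reward vector is $\gamma w_h(z_{h-1})Y$. Summing over the blocks,
$$E\sum w_h(z_{h-1})\big(\langle y,Y\rangle-Y_{i_h}\big)\le\mathcal R(M)/\gamma .$$
Since $j$ is beaten by $y$, it follows that
$$E\sum w_h(z_{h-1})(s_h-\Delta/4)\ge-\mathcal R(M)/(2\gamma).$$
Now $\Phi_L(z_L)$ is the indicator of a win, and $\Phi_0(0)\le\exp(-L\Delta^2/32)$ by Hoeffding's inequality. Summing (1) over critics and blocks, the expected number of wins is at most
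$$M\exp(-L\Delta^2/32)+L\mathcal R(M)/(2\gamma)\le M/(16m).$$
Markov's inequality completes the proof. $\diamond$

**Claim 3** *Each trial certifies its candidate with probability at least $1/(2m)$.*

Proof: With probability at least $1/m$, the candidate has a maximal score in at least $M/m$ blocks. In each such block all the signs have nonpositive means, so the conditional probability of a win is at least $1/2$. By Chernoff's bound, a panel then fails to pass the candidate with probability at most $\exp(-M/(16m))\le1/(2k)$. $\diamond$

Given the record, the trials are independent. So with probability at least $1-\delta$, all blocks are accurate, some candidate is certified, and no beaten candidate is certified. By accuracy, the new favorite $f$ then has the following property: for every mixed strategy $y$, there is a round of the epoch with $r_f^t>\langle y,r^t\rangle-\Delta$. This is Claim 1 with mixed strategies in the definition of success, and the proof ends as before. $\Box$

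### A.5 Proof of Theorem 3

Let $t_0=t-2\nu W$. Player $a$ has at most $2\nu W/W_a$ epochs that begin after $t_0$ and end by time $t$. By Claim 1, all such epochs of all players are successful with at least the stated probability.

On this event, we show by induction on $k$ that all favorites lie in $S^k$ from time $t_0+2kW$ to time $t$. The case $k=0$ is trivial.

For a time in the $k$th range, player $a$'s favorite dates from the end of an epoch that began after $t_0+2(k-1)W$. In each round of that epoch, the other players leave $S_{-a}^{k-1}$ with conditional probability at most $\Delta_0/4$. So if $j\notin S_a^k$ and $i$ is its dominator, then throughout the epoch
$$r_i^s-r_j^s\ge(1-\Delta_0/4)\Delta_0-\Delta_0/4\ge\Delta_0/2\ge\Delta_a .$$
As the epoch was successful, $j$ is not the favorite. The argument for mixed dominators is the same. $\Box$

### A.6 Proof of Theorem 4

The columns are $1,\dots,d$. For $j\le d$ let
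$$\Gamma(j,e)=\frac34-\frac{(e-j)\bmod d}{2d},$$
and for $j>d$ let $\Gamma(j,e)=0$. If $j\le d$ and $e\ne j$, then the cyclic successor of $j$ earns exactly $1/(2d)\ge\Delta$ more than $j$. Strategy $j$ is the best reply to column $j$. So for any nonempty support $B$, the set $D$ is exactly the complement of $B$.

Let $P_e(\sigma,\sigma')$ be the automaton's transition probability when the column is $e$. For $j\le d$, both payoffs have probability between $1/4$ and $3/4$. For $j>d$, the column is irrelevant. Hence
$$P_e(\sigma,\sigma')\le3P_{e'}(\sigma,\sigma')\qquad\text{for all }e,e'.\tag{2}$$

Fix a discount factor $\beta\in(0,1)$. Let $\hat p(\sigma)\in X$ consist of the first $d$ coordinates of $p(\sigma)$. For any assignment of a vector $c(\sigma)\in X$ to each state, define
$$u^e(\sigma)=(1-\beta)\hat p(\sigma)+\beta\sum_{\sigma'}P_e(\sigma,\sigma')c(\sigma').$$
These vectors lie in $X$, and by (2) they satisfy the hypothesis of Lemma 2.

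**Claim 4** *There is an assignment such that, for every $\sigma$, the vector $c(\sigma)$ covers a random set, relative to $u(\sigma)$, with probability at least $1-(d+1)\varepsilon$.*

Proof: Let $F(u)$ be the set of $c\in X$ that cover a random set with probability at least $1-\varepsilon$. For each $B$, covering is a closed condition on $(u,c)$. There are finitely many sets $B$, so $F$ has a closed graph. By Carathéodory's theorem and compactness, its convex hull $\mathrm{conv}\,F$ also has a closed graph.

Consider the correspondence on $X^N$ that sends an assignment to $\prod_\sigma\mathrm{conv}\,F(u(\sigma))$. Its values are convex, and they are nonempty by Lemma 2. By Kakutani's theorem [9] it has a fixed point. At that point, each $c(\sigma)$ is a convex combination of $d+1$ members of $F(u(\sigma))$.

The vectors that cover a given nonempty $B$ are those with $\langle c,x_B\rangle\ge\min_{e\in B}\langle u^e,x_B\rangle$, and they form a convex set. So $c(\sigma)$ covers every set that is covered by all $d+1$ members. $\diamond$

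**Claim 5** *There are a nonempty set $B$ and a map $\sigma\mapsto e(\sigma)\in B$ under which*
$$(1-\beta)\sum_{t\ge0}\beta^tE[p_B^t]\le\lambda .$$

Proof: Take the assignment of Claim 4. Since $N(d+1)\varepsilon\le1/2$, a random set is covered at every state with probability at least $1/2$. By Markov's inequality, $\langle c(\sigma^0),x_B\rangle>0$ with probability at most $\rho/\lambda=1/12$. So we can fix a set $B$ that is covered at every state and has $\langle c(\sigma^0),x_B\rangle\le0$.

Let $e(\sigma)\in B$ witness the covering at $\sigma$, and put $\phi(\sigma)=\langle c(\sigma),x_B\rangle$. Since $\langle\hat p(\sigma),x_B\rangle\ge p_B(\sigma)-\lambda$,
$$\phi(\sigma)\ge(1-\beta)(p_B(\sigma)-\lambda)+\beta\sum_{\sigma'}P_{e(\sigma)}(\sigma,\sigma')\phi(\sigma').$$
Iterate this from $\sigma^0$. As $\phi$ is bounded and $\phi(\sigma^0)\le0$, the claim follows. $\diamond$

There are finitely many pairs $(B,e(\cdot))$, so one pair works along a sequence $\beta\to1$. Under this pair the state is a finite Markov chain. The time averages of $E[p_B^t]$ therefore converge, and their limit equals the limit of the discounted averages, which is at most $\lambda$. Take $S=B$ and use $p_D^t=1-p_B^t$. $\Box$

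### A.7 Proof of Theorem 5

Let $\epsilon=\lambda/2$ and $A=(m/\epsilon)^{1/\Delta}$. There is one search state, and one state for each strategy. In the search state the automaton plays a uniformly random $j$, and on receiving $y$ it moves to state $j$ with probability $A^{y-1}$. In state $j$ it plays $j$, and returns to the search state with probability $\epsilon/A$.

Consider a search round in which the largest entry of the column is $y^*$. The probability of leaving the search state is at least $1/A$, and also at least $A^{y^*-1}/m$. The probability of leaving it for a state in $D$ is at most $A^{y^*-\Delta-1}=\epsilon A^{y^*-1}/m$.

Let $F$ be the expected number of departures from the search state in $T$ rounds. Every departure but the first follows a return, so $F\le1+\epsilon T/A$. The expected time spent searching is at most $AF$. The expected number of departures into $D$ is at most $\epsilon F$, so the expected time spent in states of $D$ is at most $(1+\epsilon F)A/\epsilon$. The sum of the two times is at most $2\epsilon T+2A+A/\epsilon$. $\Box$

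### A.8 Proof of Theorem 6

The proof uses a random restriction, as in lower bounds for resolution [2], and an aging schedule like that of Bentley and Saxe [3].

Put $\mu=\log_2(4NT)$ and $q=\lfloor m/(10H\mu)\rfloor$. Suppose, for a contradiction, that $T<q^H$. Then $q\ge2$, and so $5\mu\le m/4$.

Let $\Lambda=\lfloor1/\Delta\rfloor$. The columns of our game are all the vectors $r\in\{0,\Delta,\dots,\Lambda\Delta\}^m$, and strategy $j$ earns $r_j$. For $i\ne j$, let $S_{ij}$ be the set of columns with $r_i\ge r_j+\Delta$. Fix an initial state, and for each state $\sigma$ fix a most probable strategy $f(\sigma)$.

Define $h_{ij}^T(\sigma)$ to be 1 if $f(\sigma)=j$, and 0 otherwise. For $t<T$ define
$$h_{ij}^t(\sigma)=\max_{r\in S_{ij}}E[h_{ij}^{t+1}(\sigma')\mid\sigma,r],$$
where $\sigma'$ is the next state. This is the best chance of making $j$ the most probable strategy at time $T$, using only columns in which $i$ dominates it. A most probable strategy has probability at least $1/m>\alpha$. The collapse therefore gives $h_{ij}^0(\sigma^0)\le\delta$.

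**Claim 6** *If all the entries of $r$ lie in $[\Delta,(\Lambda-1)\Delta]$, then $E[h_{ij}^{t+1}(\sigma')\mid\sigma,r]\le2h_{ij}^t(\sigma)$.*

Proof: Obtain $r'$ from $r$ by lowering $r_j$ to 0, and $r''$ by raising $r_i$ to $\Lambda\Delta$. Both lie in $S_{ij}$. Whichever strategy is played, its payoff under $r$ equals its payoff under $r'$ or under $r''$. As $h\ge0$, the expectation under $r$ is at most the sum of the other two. $\diamond$

Let $\tau=1/(4m^2T)$. Call the pair $(i,j)$ *high* at $(t,\sigma)$ if $h_{ij}^t(\sigma)\ge\tau$. For each $(t,\sigma)$, fix a maximal family of disjoint high pairs, and call the strategies in these pairs *watched*. Every high pair contains a watched strategy. Nothing is watched at $(0,\sigma^0)$, since $\delta<\tau$.

**Claim 7** *There is a set $Z$ of at most $m/2$ strategies with the following property. Whenever $1\le t\le T$ and at least $5\mu$ strategies are watched at $(t,\sigma)$, some pair $(i,j)$ with $i\notin Z$ and $j\in Z$ is high there.*

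Proof: Put each strategy in $Z$ independently with probability $1/2$. At any such $(t,\sigma)$ there are at least $5\mu/2$ disjoint high pairs. The probability that none of them has the required form is at most $(3/4)^{5\mu/2}\le2^{-\mu}=1/(4NT)$. The property therefore fails with probability at most $1/4$, while $|Z|\le m/2$ with probability at least $1/2$. $\diamond$

We now define an environment. Let $u_t(j)$ be the last time, up to and including $t$, at which $j$ was not watched. Define the *age* of $j$ by
$$a_t(j)=\min\{k\ge0:\lfloor u_t(j)/q^k\rfloor=\lfloor t/q^k\rfloor\}.$$
Ages are at most $H$, because $T<q^H$. In round $t$ the environment plays the column
$$r_j=\Delta\quad(j\in Z),\qquad r_j=(\Lambda-1-a_t(j))\Delta\quad(j\notin Z).$$
Since $H\le\Lambda-3$, the entries outside $Z$ are at least $2\Delta$. Claim 6 applies to all these columns.

Let $E_1$ be the event that some pair $(i,j)$ with $i\notin Z$ and $j\in Z$ is high at some time up to $T$. For such a pair every column played lies in $S_{ij}$, so $h_{ij}^t(\sigma^t)$ is a nonnegative supermartingale. By the maximal inequality,
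$$P[E_1]\le\frac{m^2}{4}\cdot\frac\delta\tau\le\frac14 .$$

Let $E_2$ be the event that, for some $i\ne j$ and some $u<T$, the following all hold:

- the pair $(i,j)$ is not high at time $u$;
- the columns of rounds $u+1,\dots,T-1$ lie in $S_{ij}$;
- $f(\sigma^T)=j$.

Fix $i$, $j$ and $u$. Given the history up to the start of round $u+1$, the last two conditions hold together with probability at most $h_{ij}^{u+1}(\sigma^{u+1})$, by backward induction. By Claim 6, all three hold with probability at most $2\tau$. Hence $P[E_2]\le2m^2T\tau=1/2$.

**Claim 8** *If $E_1$ does not occur, then $E_2$ does.*

Proof: By Claim 7, fewer than $5\mu$ strategies are watched at each time. Let $j=f(\sigma^T)$. Every pair $(i,j)$ is high at time $T$, so $j\notin Z$. Moreover, $j$ is watched at time $T$, since otherwise the other $m-1$ strategies would all be watched. Put $u=u_T(j)<T$.

Call $i$ *spoiled* if it is watched at time $u$, or if $a_t(i)\ge a_t(j)$ for some $t$ with $u<t\le T$. Note that $j$ itself is spoiled.

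In the second case let $k=a_t(j)\ge1$, and let $t'=q^{k-1}\lfloor t/q^{k-1}\rfloor$. Since $a_t(i)\ge k$, we have $u_t(i)<t'\le t$, so $i$ is watched at time $t'$. Since $a_t(j)=k$ and $u_t(j)=u$, the time $t'$ is a multiple of $q^{k-1}$ with $t'>u$ and $\lfloor t'/q^k\rfloor=\lfloor u/q^k\rfloor$. For each $k$ there are at most $q-1$ such times.

Every spoiled strategy is therefore watched at one of at most $H(q-1)+1\le Hq$ times. So fewer than $5\mu Hq\le m/2$ strategies are spoiled, and we can choose an unspoiled $i\notin Z$.

Neither $i$ nor $j$ is watched at time $u$, so $(i,j)$ is not high then. In every later round $a_t(i)<a_t(j)$, so the column lies in $S_{ij}$. $\diamond$

Claim 8 gives $1\le P[E_1]+P[E_2]\le3/4$, a contradiction. $\Box$

### A.9 Proof of Theorem 7

We use favorites, hits and scores as in Section 3, with the scores truncated at 1. Truncation preserves accuracy. Split the strategies into $q=\lceil m/g\rceil$ nonempty groups $G_1,\dots,G_q$, each of size at most $g$. Take
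$$H=\lceil1/\Delta\rceil+1,\qquad b=\lceil64m\alpha^{-1}\Delta^{-4}\ln(2mq^H/\delta)\rceil .$$
An epoch has $q^H$ blocks.

The automaton keeps digits $k_1,\dots,k_H\in\{1,\dots,q\}$ and sets $A_h\subseteq G_{k_h}$, together with $A_0=\{1\}$. To *reset* level $h$ is to put $k_h=1$ and $A_h=G_1$. Levels $1,\dots,H$ are reset at the start of each epoch.

In each block the automaton counts the scores of the strategies in these sets. Then, for $h=1,2,\dots$ in turn, it deletes from $A_h$ every $i$ with
$$Y_i\le\min_{j\in A_{h-1}}Y_j+1/H,$$
and it stops at the first $h$ for which $A_h$ becomes empty.

- If $k_h<q$, it increases $k_h$ by one, puts $A_h=G_{k_h}$, and resets the levels after $h$.
- If $k_h=q$, it certifies a member of $A_{h-1}$ and waits. This strategy becomes the favorite at the end of the epoch.

Some set must become empty. Otherwise the least score would rise by more than $1/H$ at each of $H$ levels, and would exceed 1. So each block either certifies a strategy or increases $(k_1,\dots,k_H)$ in lexicographic order. Every epoch that begins after time 0 therefore certifies a strategy.

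By Lemma 1, with probability at least $1-\delta$ all the blocks of such an epoch are $\Delta^2/4$-accurate. In that case, whenever $i$ dominates $j$ with margin $\Delta$,
$$Y_i-Y_j>\Delta-\Delta^2/2\ge\Delta/(1+\Delta)\ge1/H .$$
Thus $i$ is never deleted from $A_h$ while $j\in A_{h-1}$.

Between resets of level $h$, the set $A_{h-1}$ only shrinks. When a member $j$ of $A_{h-1}$ is certified, every strategy has been deleted from $A_h$ since the last such reset. So $j\notin D$.

As in Theorem 1, the automaton collapses in time $2q^Hb$, which is within the stated bound. Its counters, sets, digits and clock take $O(Hg\log b)=O(g\ell/\Delta)$ bits.

For the last statement of the theorem, count all $m$ scores. Let an epoch be a single block of length $\lceil16m\alpha^{-1}\Delta^{-2}\ln(2m/\delta)\rceil$, and let a strategy with the top score become the favorite. With probability at least $1-\delta$ the block is $\Delta/2$-accurate, and then this strategy is not in $D$. $\Box$
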